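# When projection-based reduction of sums-of-squares relaxations is symmetry reduction

Claude

*Autonomous unpublished manuscript*

***Abstract*— An SDP can be simplified without knowing any symmetry group, by restricting it to the range of a positive projection that preserves the constraints. We study when this improves on symmetry reduction for Lasserre's relaxations. We consider problems in $n$ variables that have a ball constraint and a feasible set with interior, and orthogonal projections that fix the trivial certificates of $1$ and of the ball constraint. In the monomial basis, once all multipliers have degree at least $2n^2+4n$, every such projection acts on moments as the average over a group of signed permutations. It also retains every invariant Gram matrix of the first multiplier. In arbitrary bases, a finite orthogonal group plays the same role at high levels, provided that the projection fixes the identity of the first block and that an even-degree component of the objective has finitely many critical points on the sphere. Low levels behave differently. Problems with no symmetry can have nontrivial reductions up to a level linear in $n$, and at a fixed level $d\ge4$ the dimension can fall from $n^{\Theta(d)}$ to $(\log n)^{O(d)}$.**

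## I. Introduction

Sums-of-squares (SOS) relaxations [10] are semidefinite programs (SDPs) that grow quickly with the relaxation level, so they are usually simplified before they are solved. The classical tool is *symmetry reduction* [5], [18]: one averages over a group that preserves the problem and solves the SDP on the fixed-point subspace.

Permenter and Parrilo observed that this argument needs only a few properties of the average, and not the group itself. They search for *coordinate projections* with these properties in [16], and for projections onto *Jordan algebras* in [17]. Both searches are efficient, and for general SDPs the class of projections in [17] is strictly larger than the class of group averages. The algebraic meaning of the subspaces found for SOS problems is left open in [16].

In this paper, we ask what the extra generality is worth for SOS relaxations. Under the hypotheses stated below, the answer depends on the level. At high levels a group is always responsible for the reduction of the moments, and the group-free algorithm finds this reduction without being told the group. At low levels there are large reductions that no symmetry explains.

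To our knowledge, earlier comparisons of group-free methods with symmetry reduction for SOS problems concern coordinate projections and *sign symmetries* [12]. A containment is announced in [16], and Wang, Magron and Lasserre [20] relate the limit of their term-sparsity iteration to sign symmetries. Recent methods [2], [9] combine term sparsity with a group given in advance. Here the group is the conclusion, and the projection is not assumed to have any combinatorial form. For arbitrary bases we rely on the theory of Laplacian algebras of Mendes and Radeschi [13], [14].

The paper is organized as follows. We first give definitions and state the results. Section II shows that a reduction respects multiplication, and Section III gives conditions that force it to be a group average. Sections IV and V verify these conditions for the monomial basis and for arbitrary bases. Section VI constructs the examples at low levels.

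### A. Notation

Let $H_k$ denote the real polynomials of degree at most $k$ in $x\in\mathbb R^n$, and let $p_k:=\sum_i x_i^{2k}$, so that $p_1=|x|^2$. Let $B_n$ denote the group of signed permutation matrices. For a finite group $G\subset O(n)$, put $\mathrm{Av}_G\,q:=|G|^{-1}\sum_{\gamma\in G}q\circ\gamma$. Symmetric matrices carry the inner product $X\cdot Y=\operatorname{Tr}XY$. We write $X_+$ for the positive part of $X$, and put $u\odot w:=\frac12(uw^T+wu^T)$.

### B. Relaxations and reductions

Consider minimizing a polynomial $f$ over
$$\mathcal F:=\{x\in\mathbb R^n: g_j(x)\ge0,\ j=1,\dots,m\},$$
where the $g_j$ are nonzero polynomials. Throughout, we assume that $g_1=R-|x|^2$ is a ball constraint and that $\mathcal F$ has nonempty interior. Put $g_0:=1$.

Fix a level $d\ge2$ with $2d\ge\deg f$ and $2d\ge\deg g_j$ for all $j$. Let $d_j:=d-\lceil\deg g_j/2\rceil$, and let the vector $v_j(x)$ list a basis of $H_{d_j}$. On the space $\mathcal V$ of symmetric block-diagonal matrices $X=X_0\oplus\dots\oplus X_m$, define
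$$A(X):=\sum_{j=0}^m g_j\,v_j^TX_jv_j\in H_{2d}.$$
The level-$d$ relaxation is the SDP
$$\text{minimize } C\cdot X\quad\text{subject to } X\in\mathcal A,\ X\succeq0,$$
where $C\cdot X:=A(X)(0)$ and $\mathcal A:=\{X: A(X)-f\text{ is constant}\}$.

We call block $0$ the *first block*, and write $I_0$ for its identity matrix padded with zeros. Let $E_j$ be the rank-one matrix in block $j$ that represents the trivial certificate $g_j=g_j\cdot1^2$.

*Definition 1:* A *reduction* is an orthogonal projection $P:\mathcal V\to\mathcal V$ such that

(a) $P$ is positive, i.e., $X\succeq0$ implies $P(X)\succeq0$;

(b) $P(\mathcal A)\subseteq\mathcal A$;

(c) $C\cdot P(X)=C\cdot X$ for all $X\in\mathcal A$;

(d) $P(E_0)=E_0$ and $P(E_1)=E_1$.

By (a)–(c), restricting the SDP to $\operatorname{rng}P$ preserves its optimal value. The projections of [16] and [17] satisfy these three conditions. Condition (d) says that $P$ respects the constant term and the ball constraint. It can be imposed by adding $E_0$ and $E_1$ to the initial subspace in the algorithm of [17]. It is also often automatic:

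*Proposition 1:* In the monomial basis, suppose $P(C)=C$, as required in [16]. Then (d) holds if $P$ is a coordinate projection. It also holds if $\operatorname{rng}P$ is closed under squaring, $R\ne1$, and $g_j(0)\notin\{1,R\}$ for $j\ge2$.

*Proof:* Here $C=\sum_jg_j(0)E_j$, which gives the first claim. In the second case, $E_0$ and $E_1$ are spectral projections of $C$ for nonzero eigenvalues. They are therefore polynomials in $C$ without constant term. ∎

The conditions on $R$ and $g_j(0)$ can be met by enlarging the ball and rescaling the constraints.

### C. Main results

For $\gamma\in O(n)$, define $\rho_j(\gamma)$ by $v_j(\gamma x)=\rho_j(\gamma)v_j(x)$. The *group average* on block $j$ is
$$X\mapsto|G|^{-1}\sum_{\gamma\in G}\rho_j(\gamma)^TX\rho_j(\gamma).$$
Its range is the fixed-point subspace $\mathrm{Fix}_j(G)$.

*Theorem 1:* Use monomial bases, and suppose $d_j\ge n^2+2n$ for all $j$. For every reduction $P$ there is a group $G\subseteq B_n$, preserving $f$ and $\mathcal F$, with the following properties.

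1) $A(P(X))=\mathrm{Av}_G\,A(X)$ for all $X\in\mathcal V$.
2) If $g_j$ is $G$-invariant, in particular if $j\in\{0,1\}$, then every matrix in $\mathrm{Fix}_j(G)$ is block $j$ of a matrix in $\operatorname{rng}P$.
3) If $P$ maps the first block to itself, it acts there as the group average.

The threshold does not involve the coefficients of the problem, and $f$ may have any degree up to $2d$. The dimension of $A(\operatorname{rng}P)$ is the number of moments that survive the reduction. Symmetry reduction is therefore optimal in the following sense.

*Corollary 1:* Under the hypotheses of Theorem 1, let $G^*$ be the group of all signed permutations that preserve $f$ and $\mathcal F$.

1) For every reduction, $A(\operatorname{rng}P)$ contains all $G^*$-invariants in $H_{2d}$, and the first blocks of $\operatorname{rng}P$ include $\mathrm{Fix}_0(G^*)$.
2) If the $g_j$ are distinct and $G^*$ permutes them, averaging over $G^*$ is a reduction for which both inclusions are equalities.
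3) If $m=1$, this average is the unique reduction of minimum rank.

Orthogonality of $P$ depends on the bases, so other bases might allow stronger reductions. The next result limits what they can achieve. By the *Hermite basis* we mean the Hermite polynomials, normalized to be orthonormal for the standard Gaussian measure.

*Theorem 2:* Use arbitrary bases, and let $P$ be a reduction with $P(I_0)=I_0$.

1) At every level, $P$ remains a reduction fixing $I_0$ when the first block is rewritten in the Hermite basis.
2) Suppose some homogeneous component of $f$ of positive even degree has finitely many critical points on the unit sphere. Then the group $\Gamma$ of orthogonal symmetries of $f$ is finite. Moreover, there is a number $d_*$, depending only on $n$ and $\deg f$, with the following property. If $d_j\ge d_*$ for all $j$, then some subgroup $G\subseteq\Gamma$ preserves $\mathcal F$, satisfies $A\circ P=\mathrm{Av}_G\circ A$, and has $P$ as its group average on the first block.

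The condition on critical points holds for a generic form of any positive even degree. The last result shows that the threshold in Theorem 1, and the number $d_*$, must grow at least linearly with $n$.

*Theorem 3:* There is $c>0$ such that the following holds for all large $k$ and all $2\le N\le2^k$. There is a polynomial $f$ of degree at most $7$ in $n=Nk$ variables that satisfies the condition on critical points and has no orthogonal symmetry except the identity. For $4\le d\le ck$, the relaxation for minimizing $f$ over a ball, in the monomial basis, has a reduction $P$ with
$$P(I_0)=I_0,\qquad P(C)=C,\qquad A\circ P\ne A,\qquad \operatorname{rank}P\le2(2dk+1)^{2d}.$$
Its range is closed under squaring.

Taking $N=2$ gives reductions not explained by symmetry up to level $cn/2$. Taking $N=2^k$ gives rank at most $2(2d\log_2n+1)^{2d}$, whereas the first block alone has dimension at least $\frac12(n/d)^{2d}$.

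### D. Additional remarks

We make no claim about projections that violate (d). For arbitrary bases, some hypothesis that keeps the multipliers apart is necessary.

To see this, take $n=R=1$, $x=\cos\theta$ and $f=\cos4\theta$. Use the bases $1,\sqrt2\cos j\theta$ and $\sqrt2\sin j\theta/\sin\theta$ for $1\le j\le d$. Averaging over quarter turns in $\theta$ satisfies (a)–(c) at every level. It mixes the two blocks and sends $x^2$ to $1/2$, so it does not come from a subgroup of $O(1)$.

## II. Positive projections and multiplication

This section holds for arbitrary bases and levels. We begin with a standard description of positivity.

*Lemma 1:* The orthogonal projection $P$ onto a subspace $\mathcal S$ of symmetric matrices is positive if and only if $\mathcal S$ is closed under $X\mapsto X_+$.

*Proof:* Let $P$ be positive and $X\in\mathcal S$. Then $P(X_+)\succeq0$ and $\|X-P(X_+)\|\le\|X-X_+\|$. Since $X_+$ is the unique nearest psd matrix to $X$, we get $P(X_+)=X_+$.

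Conversely, let $Y\succeq0$, $X=P(Y)$ and $X_-=X_+-X\in\mathcal S$. Then $0\le X_-\cdot Y=X_-\cdot X=-\|X_-\|^2$, so $X\succeq 0$. ∎

### A. The induced projection on polynomials

Let $P$ be a reduction. If $A(Z)=0$, applying (b) and (c) to $X$ and $X+Z$, for any $X\in\mathcal A$, shows that $A(P(Z))=0$. Since $A$ is onto $H_{2d}$, there is a unique idempotent linear map $\pi$ on $H_{2d}$ with
$$A\circ P=\pi\circ A.$$
By (b)–(d), $\pi$ fixes $f$, $1$ and $p_1$.

Identify $H_d$ with the coordinate vectors of the first block, so that $A(u\odot w)=uw$. Give it the inner product for which $v_0$ is orthonormal. The next lemma is a version of the module property of positive projections [4].

*Lemma 2:* The restriction $Q$ of $\pi$ to $H_d$ is an orthogonal projection onto a subspace $K\subseteq H_d$. Further, $\pi(uw)=u\,Qw$ for all $u\in K$ and $w\in H_d$.

*Proof:* Suppose first that $u\in H_d$ is nonzero and $P$ fixes $u\odot u$. For $w\in H_d$ and all real $t$,
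$$u\odot u+2tP(u\odot w)+t^2P(w\odot w)\succeq0.$$
Hence the quadratic form of $P(u\odot w)$ vanishes on all vectors orthogonal to $u$. This gives $P(u\odot w)=u\odot Q_uw$, where $Q_uw\in H_d$ because the matrix is block-diagonal. The map $Q_u$ is idempotent and fixes $u$. Since $P$ is self-adjoint, $Q_u$ preserves $u^\perp$ and is self-adjoint there. So $Q_u$ is an orthogonal projection.

By (d) we may take $u$ to be the constant polynomial $1$. Applying $A$ gives $Q=Q_1$, which proves the first claim.

Now let $u\in K$ and $Z:=P(u\odot u)-u\odot u$. Since $P$ fixes $1\odot1$ and $1\odot u$, we have $(u+t)\odot(u+t)+Z\succeq0$ for every constant $t$. Any vector not orthogonal to $1$ is orthogonal to some $u+t$, so $Z\succeq0$. Since $P$ does not increase norms, $Z=0$. Thus $P$ fixes $u\odot u'$ for all $u,u'\in K$. For nonzero $u\in K$, it follows that $Q_u$ fixes $K$ and preserves $K^\perp$.

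Finally, let $u\in K$ be nonconstant and $w\in K^\perp$. Since $P(1\odot w)=0$,
$$u\odot Q_uw=(u+1)\odot Q_{u+1}w.$$
Multiply both sides by a vector of $K$ that is orthogonal to $u$ but not to $u+1$. This gives $Q_{u+1}w=0$, and so $P(u\odot w)=0$. Hence $P(u\odot w)=u\odot Qw$ for all $u\in K$ and $w\in H_d$. Applying $A$ finishes the proof. ∎

### B. Pseudo-moments attached to a point

For $x\in\mathbb R^n$, define the functional $y_x(q):=(\pi q)(x)$ on $H_{2d}$. We have $y_x(1)=1$, and (a) gives
$$y_x(g_jq^2)\ge0\qquad\text{for }x\in\mathcal F,\ q\in H_{d_j}.\tag{1}$$
The kernel of such a functional behaves like an ideal, as in [11].

*Lemma 3:* The following statements hold.

1) If $x\in\mathcal F$, $q\in H_d$ and $y_x(q^2)=0$, then $y_x(qw)=0$ whenever $\deg qw\le2d$.
2) If $u\in K$ and $\deg uw\le2d$, then $\pi(uw)=u\,\pi(w)$.

*Proof:* If $\deg q<d$ and $y_x(q^2)=0$, then (1) for $j=0,1$ shows that $y_x$ vanishes on the square of each product of $q$ with a variable. By induction, $y_x((qw)^2)=0$ for every monomial $w$ with $\deg qw\le d$. The Cauchy–Schwarz inequality then gives $y_x(qww')=0$ for all $w'\in H_d$. This proves 1).

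For 2), take $q=u-u(x)$, which satisfies $y_x(q^2)=0$ by Lemma 2. By 1), the claimed identity holds at each $x\in\mathcal F$. Since $\mathcal F$ has interior, it holds identically. ∎

In particular, a product of elements of $K$ is fixed by $\pi$ if its degree is at most $2d$, and it lies in $K$ if its degree is at most $d$.

## III. Finite orbits

This section shows that a reduction is a group average once $K$ contains enough invariants of a finite group $\Gamma\subset O(n)$. We say that $H_k$ *interpolates* on a finite subset of $\mathbb C^n$ if the evaluations at its points are linearly independent on $H_k$. For any $\Gamma$, the space $H_{2|\Gamma|}$ interpolates on the union of two orbits.

For $B_n$ we use a classical fact [8, Ch. 3]. The polynomial ring is a free module over $\mathbb R[p_1,\dots,p_n]$, with a homogeneous basis of $|B_n|$ elements of degree at most $n^2$. Hence $H_{n^2}$ interpolates on each orbit. Two distinct orbits are separated by some $p_k$ with $k\le n$, so $H_{n^2+2n}$ interpolates on their union.

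### A. Moments

*Lemma 4:* Suppose $Q$ is an orthogonal projection for some $\Gamma$-invariant inner product on $H_d$. Assume also one of the following.

- $\Gamma=B_n$, the space $K$ contains $p_1,\dots,p_n$, and $d_j\ge n^2+2n$ for all $j$.
- $K$ contains all $\Gamma$-invariants of degree at most $2|\Gamma|$, and $d_j\ge2|\Gamma|$ for all $j$.

Then $\pi=\mathrm{Av}_G$ for a subgroup $G\subseteq\Gamma$ that preserves $f$ and $\mathcal F$.

*Proof:* Let $x\in\mathcal F$ have trivial stabilizer in $\Gamma$. We first show that $y_x$ is a linear combination of evaluations at the points of $\Gamma x$.

In the first case, Lemma 3 gives $y_x(p_kw)=p_k(x)y_x(w)$ whenever $k\le n$ and $\deg p_kw\le2d$. A functional with this property is determined by its values on the module basis. Such functionals therefore form a space of dimension at most $|\Gamma|$. This space contains the $|\Gamma|$ independent evaluations on $\Gamma x$, so they span it.

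In the second case, consider the products $\prod_{\gamma\in\Gamma}(z_{i_\gamma}-(\gamma x)_{i_\gamma})$, as polynomials in $z$, over all choices of the indices $i_\gamma$. The sum of their squares is $\prod_\gamma|z-\gamma x|^2$. This polynomial is invariant, so it lies in $K$, and it vanishes at $x$. By (1) and Lemma 3, $y_x$ vanishes on the span $J$ of all multiples of these products of degree at most $2d$.

Let $q\in H_{2d}$ vanish on $\Gamma x$. The leading forms of the products are all the monomials of degree $|\Gamma|$, so modulo $J$ we may assume $\deg q<|\Gamma|$. Choose a linear form that separates the orbit, and let $L_\gamma$ be the Lagrange polynomials in this form. Then $q=\sum_\gamma L_\gamma q$. Each $L_\gamma$ is a product of affine functions, one vanishing at each orbit point other than $\gamma x$, and $q$ vanishes at $\gamma x$. Thus $L_\gamma q\in J$, and $y_x(q)=0$ as required.

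In both cases, (1) and interpolation show that the weights of $y_x$ on $\Gamma x$ are nonnegative. They sum to one.

Let $G$ be the subgroup of $\Gamma$ that fixes every element of $K$. For each $\gamma\notin G$, choose $u\in K$ with $u\circ\gamma\ne u$. For generic $x$ we have $u(\gamma x)\ne u(x)$, while $y_x((u-u(x))^2)=0$. So $\gamma x$ has weight zero, and $y_x$ is supported on $Gx$.

It follows that $\pi$ fixes all $G$-invariants, so $K$ is the space of $G$-invariants in $H_d$. Both $Q$ and $\mathrm{Av}_G$ project orthogonally onto $K$ for a $\Gamma$-invariant inner product, so they agree on $H_d$. By interpolation, every weight on $Gx$ equals $1/|G|$. Hence $\pi=\mathrm{Av}_G$.

Finally, $\pi f=f$ shows that $f$ is invariant. For $x\in\mathcal F$ and $\gamma\in G$, apply (1) to a polynomial that is nonzero at $\gamma x$ and zero on the rest of the orbit. This gives $g_j(\gamma x)\ge0$. ∎

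### B. Gram matrices

Knowing $\pi$ determines $P$ only on moment matrices. We now show that positivity determines the rest. Let $v(x)$ list a basis of $H_k$, let $v(\gamma x)=\rho(\gamma)v(x)$, and put
$$M(x):=\frac1{|G|}\sum_{\gamma\in G}v(\gamma x)v(\gamma x)^T.$$

*Lemma 5:* Let $G\subset O(n)$ be finite, and suppose $H_k$ interpolates on the union of any two $G$-orbits in $\mathbb C^n$. If a positive linear map $\Phi$ satisfies $\Phi(v(x)v(x)^T)=M(x)$ for all $x\in\mathbb R^n$, then
$$\Phi(Y)=\frac1{|G|}\sum_{\gamma\in G}\rho(\gamma)Y\rho(\gamma)^T\quad\text{for all symmetric }Y.$$

*Proof:* Let $\Omega$ be the set of pairs $(x,y)\in\mathbb C^{2n}$ for which the $2|G|$ points $\gamma x,\gamma y$ are distinct. Its complement is a finite union of proper linear subspaces defined over $\mathbb R$. Put $B(x,y):=\Phi(v(x)\odot v(y))$.

For real $(x,y)\in\Omega$ and all real $t$,
$$M(x)+2tB(x,y)+t^2M(y)\succeq0.$$
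So the quadratic form of $B(x,y)$ vanishes on $\ker M(x)$ and on $\ker M(y)$. Also, $B(x,y)$ annihilates the intersection of these kernels. The vectors $v(\gamma x),v(\gamma y)$ are independent, and therefore
$$B(x,y)=\sum_{\gamma,\delta\in G}c_{\gamma\delta}(x,y)\;v(\gamma x)\odot v(\delta y).\tag{2}$$
Writing the inequality at $t=1$ in terms of these vectors shows that the matrix $c=(c_{\gamma\delta})$ has operator norm at most $1/|G|$.

The matrices on the right of (2) are independent at every point of $\Omega$. The matrix $B$ lies in their span at the real points of $\Omega$, hence at all its points. By Cramer's rule, each $c_{\gamma\delta}$ is a rational function that is regular on $\Omega$. In lowest terms, its denominator is therefore a product of real linear forms.

A factor of this kind would make $c_{\gamma\delta}$ unbounded on real points. So $c_{\gamma\delta}$ is a polynomial, and being bounded it is constant.

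Thus (2) holds for all $x,y$. Setting $y=x$ gives $c_{\gamma\gamma}=1/|G|$, and the norm bound forces the other entries to vanish. The lemma follows because the matrices $v(x)\odot v(y)$ span all symmetric matrices. ∎

*Lemma 6:* Assume the interpolation hypothesis of Lemma 5, and suppose each $\rho(\gamma)$ is orthogonal. Let $\mathcal T$ be a subspace that is closed under positive parts and contains $M(x)$ for all $x$ in a nonempty open set. Then $\mathcal T$ contains the fixed-point subspace $\mathrm{Fix}(G)$.

*Proof:* Since $M$ is polynomial, $\mathcal T$ contains every $M(x)$. The subspace $\mathcal T\cap\mathrm{Fix}(G)$ is closed under positive parts, so its orthogonal projection $\Phi$ is positive by Lemma 1. It satisfies $\Phi(v(x)v(x)^T)=\Phi(M(x))=M(x)$. By Lemma 5, $\Phi$ is the group average. ∎

## IV. The monomial basis

It remains to find invariants in $K$. In the monomial basis they arise from a single commutator.

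*Proof of Theorem 1:* Let $T:H_{d-2}\to H_d$ be multiplication by $p_1$. For $w\in H_{d-2}$, Lemma 2 gives $Q(p_1w)=p_1Qw$. Hence $Q$ preserves $H_{d-2}$ and $QT=TQ$. Since $Q$ is self-adjoint, it also commutes with the adjoint
$$T^*x^\alpha=\sum_{i:\,\alpha_i\ge2}x^{\alpha-2e_i}.$$
So $K\cap H_{d-2}$ is invariant under $T^*T-TT^*$. Direct calculation gives
$$(T^*T-TT^*)\,x^\alpha=\#\{i:\alpha_i\le1\}\cdot x^\alpha.$$

We have $d-2=d_1-1\ge2n$, so $p_1^k\in K\cap H_{d-2}$ for $1\le k\le n$. The component of $p_1^k$ in the eigenspace with eigenvalue $n-1$ is $p_k$. Hence $p_1,\dots,p_n\in K$. The monomial inner product is $B_n$-invariant, so Lemma 4 supplies $G$ and proves 1).

Let $V(x):=\bigoplus_jg_j(x)v_j(x)v_j(x)^T$, so that $V(x)\cdot X=A(X)(x)$. By 1) and self-adjointness,
$$P(V(x))=\frac1{|G|}\sum_{\gamma\in G}V(\gamma x).\tag{3}$$
If $g_j$ is invariant, block $j$ of this matrix is $g_j(x)M(x)$, with $M$ formed from $v_j$. By Lemma 1, the $j$th blocks of $\operatorname{rng}P$ form a subspace closed under positive parts. Lemma 6 now proves 2).

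If $P$ preserves the first block, it also preserves the orthogonal complement of that block. Then (3) and Lemma 5 prove 3). ∎

*Proof of Corollary 1:* The first statement holds because $G\subseteq G^*$. For the second, $G^*$ acts orthogonally on $\mathcal V$, permuting the blocks. This action preserves the psd cone, $\mathcal A$, $C$, $E_0$ and $E_1$, so its average is a reduction with the stated equalities.

Now let $m=1$ and $|x|^2>R$. The matrix (3) is psd on block $0$ and negative semidefinite on block $1$. By Lemma 1, each of its two blocks lies in $\operatorname{rng}P$ separately. Apply Lemma 6 to the intersection of $\operatorname{rng}P$ with each block. This gives
$$\operatorname{rng}P\supseteq\mathrm{Fix}_0(G)\oplus\mathrm{Fix}_1(G)\supseteq\mathrm{Fix}_0(G^*)\oplus\mathrm{Fix}_1(G^*),$$
which proves the third statement. ∎

## V. Arbitrary bases

In this section $P(I_0)=I_0$. A matrix in the first block lies between two multiples of $I_0$, so by positivity $P$ preserves this block. Let $P_0$ be the restriction of $P$ to it, and let $\mathcal S_0$ be the range of $P_0$.

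By Lemma 1, if $X\in\mathcal S_0$ then $(X-tI)_+\in\mathcal S_0$ for every $t$. These matrices span all functions of $X$. Hence $\mathcal S_0$ is closed under squares and under inverses of invertible elements.

### A. Gaussian moments

Let $\mathbb E_\tau$ denote expectation under the Gaussian measure $N(0,\tau I)$. We show that $\pi$ preserves these expectations, whatever the basis. The proof uses the correspondence between maximum-determinant Gram matrices and moment functionals [15].

*Lemma 7:* For all $\tau>0$, we have $\mathbb E_\tau\circ\pi=\mathbb E_\tau$ on $H_{2d}$.

*Proof:* For $s>0$, the polynomial $q_s:=(1+s^2|x|^2)^d$ is fixed by $\pi$ and has a positive definite Gram matrix. Its psd Gram matrices in the first block form a compact convex set. Let $X_s$ be the unique one of maximum determinant.

The matrix $Y:=P_0(X_s)$ is also a positive definite Gram matrix of $q_s$. Since $Y^{-1}\in\mathcal S_0$, we have $Y^{-1}\cdot X_s=Y^{-1}\cdot Y$. The AM–GM inequality gives $\det X_s\le\det Y$, so $X_s=Y$. In particular $X_s^{-1}\in\mathcal S_0$.

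By optimality, $X_s^{-1}$ is orthogonal to the Gram matrices of zero. So there is a functional $\ell_s$ on $H_{2d}$ with $\ell_s(A(X))=X_s^{-1}\cdot X$ on the first block. Since $X_s^{-1}\in\mathcal S_0$, we have $\ell_s\circ\pi=\ell_s$.

A change of basis multiplies all determinants by one constant, so $\ell_s$ does not depend on the basis. An invertible linear substitution of the variables is such a change. Hence $\ell_1$ is $O(n)$-invariant, and
$$\ell_s(w)=\ell_1\big(w(x/s)\big)=\sum_ks^{-k}\ell^{(k)}(w),$$
where $\ell^{(k)}$ applies $\ell_1$ to the homogeneous component of degree $k$. Varying $s$ gives $\ell^{(k)}\circ\pi=\ell^{(k)}$ for each $k$.

For even $k$, the $O(n)$-invariant functionals on forms of degree $k$ form a line. The functional $\ell^{(k)}$ spans this line, because $\ell_1(|x|^k)>0$. Thus each $\mathbb E_\tau$ is a linear combination of the $\ell^{(k)}$. ∎

*Proof of Theorem 2, part 1):* Let $W:=\mathbb E_1[v_0v_0^T]$. Lemma 7 gives $W\in\mathcal S_0$. Since $\mathcal S_0$ is closed under squaring, it is invariant under $X\mapsto WXW$. This map is self-adjoint, so it commutes with $P_0$.

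Therefore $P_0$ is self-adjoint for the inner product $\operatorname{Tr}(WXWY)$, which is the trace inner product in the Hermite basis. The identity matrix of that basis corresponds to $W^{-1}\in\mathcal S_0$. Conditions (a)–(d) do not depend on the basis. ∎

*Lemma 8:* The map $Q$ is an orthogonal projection for each Gaussian inner product $\mathbb E_\tau[uw]$. The space $K$ is closed under the Laplacian $\Delta$ and under taking homogeneous components.

*Proof:* For $u\in K$ and $w\in H_d$, Lemmas 2 and 7 give $\mathbb E_\tau[uw]=\mathbb E_\tau[u\,Qw]$. This is the first claim.

For $w\in H_{2k}$ with $k\le d$, Lemma 3 gives $\pi(p_1^{d-k}w)=p_1^{d-k}\pi(w)$. Hence $\pi$ preserves $H_{2k}$. Since $P$ preserves the first block, $y_x$ is nonnegative on squares for every $x\in\mathbb R^n$. So $(Qw)^2\le\pi(w^2)$ pointwise, and $Q$ preserves every $H_k$ with $k\le d$.

Being self-adjoint, $Q$ then preserves the Gaussian orthogonal complement of $H_{k-1}$ in $H_k$. These complements are the eigenspaces of $\tau\Delta-x\cdot\nabla$. Using two values of $\tau$, we find that $Q$ commutes with both $\Delta$ and $x\cdot\nabla$. ∎

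### B. From critical points to a finite group

A subalgebra of $\mathbb R[x]$ is *Laplacian* if it contains $|x|^2$ and is closed under $\Delta$. We use the following result.

*Theorem 4 (Mendes and Radeschi [14, Theorem B]):* A Laplacian algebra whose field of fractions has transcendence degree $n$ is the invariant ring of a finite subgroup of $O(n)$.

Let $\Lambda_0$ be the span of $1$, $|x|^2$ and the homogeneous components of $f$. Define
$$\Lambda_{r+1}:=\Lambda_r+\Delta\Lambda_r+\operatorname{span}(\Lambda_r\Lambda_r),\qquad\Lambda:=\bigcup_r\Lambda_r.$$
Then $\Lambda$ is a graded Laplacian algebra. By Lemmas 3 and 8,
$$\Lambda_r\subseteq K\quad\text{whenever }d\ge2^r\max(2,\deg f).\tag{4}$$

*Lemma 9:* Suppose $\Lambda$ contains a form $h$ of positive even degree with finitely many critical points on the unit sphere. Then $\Lambda$ has transcendence degree $n$.

*Proof:* We may assume $n\ge2$. The vector field $\xi:=|x|^2\nabla h-(\deg h)\,h\,x$ restricts to the gradient of $h$ on the sphere. Let $\phi_t$ be its flow there. This flow is analytic and commutes with $x\mapsto-x$.

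Put $h_0:=h$ and $h_{i+1}:=\xi\cdot\nabla h_i$. These are even forms, and $h_1=|\xi|^2$ on the sphere. They lie in $\Lambda$, because $\Lambda$ is graded and $2\nabla a\cdot\nabla b=\Delta(ab)-a\Delta b-b\Delta a$.

Two points $x,y$ of the sphere agree on all $h_i$ exactly when $h(\phi_tx)=h(\phi_ty)$ for all $t$. So the flow preserves this equivalence relation. By Hilbert's basis theorem, its classes are the fibers of the map $\Psi:=(h_0,\dots,h_r)$ on the sphere, for some $r\ge1$.

Suppose the transcendence degree is less than $n$. Since $|x|^2\in\Lambda$, the map $\Psi$ has rank at most $n-2$. Its image is thus a compact semialgebraic set of dimension at most $n-2$. We claim that some connected component of a fiber contains a pair of antipodal points.

Assume not. Each fiber has finitely many components, so it is a disjoint union $Z\cup(-Z)$ of compact sets. By compactness, each point of the image has a neighborhood whose preimage is a disjoint union $U\cup(-U)$ of open sets.

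Triangulate the image finely, and take the open stars of the vertices in the barycentric subdivision. Grouped by the dimension of the original simplex, these stars form at most $n-1$ families of pairwise disjoint sets. We obtain open sets $U_1,\dots,U_{n-1}$ with $U_i\cap(-U_i)=\emptyset$, such that the sets $\pm U_i$ cover the sphere. The map
$$x\mapsto\big(\operatorname{dist}(x,U_i^c)-\operatorname{dist}(-x,U_i^c)\big)_{i=1}^{n-1}$$
is odd and never zero. This contradicts the Borsuk–Ulam theorem and proves the claim.

Let $Z$ be a connected subset of a fiber that contains both $x$ and $-x$. Each $\phi_t(Z)$ is connected, contains antipodal points, and lies in a fiber. On it, $|\xi|^2$ has the constant value $\frac{d}{dt}h(\phi_tx)$. Since $h$ is bounded, this value is arbitrarily small for suitable $t$.

Then $\phi_t(Z)$ lies in a union of small disjoint balls around the critical points. Being connected, it lies in a single ball. This is impossible, since it contains antipodal points. ∎

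*Proof of Theorem 2, part 2):* By Lemma 9 and Theorem 4, $\Lambda$ is the invariant ring of a finite group $\Gamma'$. Since $f\in\Lambda$, we have $\Gamma'\subseteq\Gamma$. Conversely, each $\gamma\in\Gamma$ fixes $\Lambda$, so it maps every point into its own $\Gamma'$-orbit. Then $\mathbb R^n$ is the union of the subspaces $\ker(\gamma-\gamma')$ for $\gamma'\in\Gamma'$, which forces $\gamma\in\Gamma'$. Hence $\Gamma=\Gamma'$ is finite.

It follows that some $\Lambda_r$ contains all $\Gamma$-invariants of degree at most $2|\Gamma|$. We claim that $r$ and $|\Gamma|$ are bounded in terms of $n$ and $k:=\deg f$.

The compact group $O(n)$ has finitely many conjugacy classes of stabilizers in $H_k$ [1], so we may fix $\Gamma$. For $\Gamma$-invariant $f\in H_k$, the space $\Lambda_r$ is spanned by finitely many invariant forms that depend polynomially on $f$. Containing all invariants of degree at most $2|\Gamma|$ is therefore a Zariski-open condition on $f$. These open sets increase with $r$, so they stabilize. This proves the claim.

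Choose $d_*$ at least $2|\Gamma|$ and large enough for (4). Lemma 4 applies with the Gaussian inner product and supplies $G$. Equation (3) then holds as before, and Lemma 5 identifies $P_0$. Since $P_0$ is self-adjoint, taking adjoints shows that it is the group average on Gram matrices. ∎

## VI. Reductions without symmetry at low levels

We prove Theorem 3 using parity systems that agree locally but differ globally. The idea comes from the constructions of Cai, Fürer and Immerman [3] and of Gurevich and Shelah [7]. The signed matrix used below is that of Grigoriev [6] and Schoenebeck [19]. We write $|z|$ for the Hamming weight of $z\in\mathbb F_2^k$.

### A. A parity system

*Lemma 10:* There is $c>0$ such that the following objects exist for all large $k$.

- A spanning set $\mathcal E\subseteq\mathbb F_2^k$ of at least $2k$ vectors, each of odd weight at most $7$.
- A set $\mathcal D\supseteq\mathcal E\cup\{0\}$ and a map $\iota:\mathcal D\to\mathbb F_2^{\mathcal E}$ that sends each $e\in\mathcal E$ to the corresponding unit vector.

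They satisfy the following rule. If $z,z'\in\mathcal D$ and $|z+z'|\le2ck$, then $z+z'\in\mathcal D$ and $\iota(z+z')=\iota(z)+\iota(z')$.

*Proof:* Put $\delta:=(128e^5L)^{-1/2}$, where the integer $L\ge2$ is so large that $1/L\le\delta/4$. Let $\mathcal E'$ consist of $Lk$ independent random vectors, each a sum of seven independent uniform unit vectors.

The probability that some $t\le\delta k$ of them use fewer than $4t$ coordinates is at most
$$\sum_{1\le t\le\delta k}\binom{Lk}{t}\binom k{4t}\Big(\frac{4t}k\Big)^{7t}\le\sum_{1\le t\le\delta k}\big(64e^5L\,t^2/k^2\big)^t=o(1).$$
Otherwise any $t\le\delta k$ of them use at least $8t-7t=t$ coordinates exactly once, so their sum has weight at least $t$.

A fixed vector of weight at least $k/L$ is orthogonal to all of $\mathcal E'$ with probability at most $(1-1/L)^{Lk}\le e^{-k}$. So with high probability no such vector exists. A subspace of dimension $\nu$ contains a vector of weight at least $\nu$. Hence the span of $\mathcal E'$ then has codimension $\nu<k/L\le\delta k/4$.

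Fix an outcome with both properties, and add $\nu$ unit vectors to obtain a spanning set $\mathcal E$. The *length* of a subset of $\mathcal E$ is its number of elements from $\mathcal E'$. A subset of length $t\le\delta k$ has a sum of weight at least $t-\nu$. Its sum is zero only if it is empty, because the added vectors are independent modulo the span of $\mathcal E'$.

Let $\mathcal D$ be the set of sums of subsets of length at most $\delta k/2$. The subset representing $z\in\mathcal D$ is unique, and we let $\iota(z)$ be its indicator vector. Put $c:=\delta/8$.

If $z,z'\in\mathcal D$ and $|z+z'|\le2ck$, the symmetric difference of their subsets has length at most $\delta k$. Its length is therefore at most $2ck+\nu\le\delta k/2$. This proves the rule. ∎

### B. The polynomial and its reduction

*Proof of Theorem 3:* The map $s\mapsto(s\cdot e)_{e\in\mathcal E}$ from $\mathbb F_2^k$ to $\mathbb F_2^{\mathcal E}$ is injective, and its image has at least $2^k$ cosets. Choose $b_1,\dots,b_N$ in distinct cosets.

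Use $N$ copies $x_t=(x_{t,1},\dots,x_{t,k})$ of $k$ variables. Let $x_t^e$ be the squarefree monomial with support $e$, and put
$$f:=\sum_{t=1}^N\Big(\sum_{i=1}^k i\,x_{t,i}^4+|x_t|^6+\sum_{e\in\mathcal E}(-1)^{b_t(e)}x_t^e\Big),$$
where $|x_t|$ is the Euclidean norm.

The quartic component has finitely many critical points on the sphere. Its Hessian determinant is a nonzero multiple of $\prod x_{t,i}^2$. So an orthogonal symmetry of $f$ is a signed permutation, and it preserves the index $i$. By the sextic component, it permutes the copies.

Suppose it sends copy $t$ to copy $t'$ with sign vector $s$. The odd components give $b_t+b_{t'}=(s\cdot e)_e$, so $t=t'$ and $s=0$. Thus $f$ has no nontrivial symmetry.

For an exponent $\alpha$, let $\bar\alpha_t\in\mathbb F_2^k$ be its parity vector in copy $t$. Define
$$\varepsilon(\alpha):=\prod_t(-1)^{b_t\cdot\iota(\bar\alpha_t)}$$
if every $\bar\alpha_t$ lies in $\mathcal D$, and $\varepsilon(\alpha):=0$ otherwise. Also let $\varepsilon$ act on polynomials by $x^\alpha\mapsto\varepsilon(\alpha)x^\alpha$.

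On exponents of degree at most $d\le ck$, the condition $\varepsilon(\alpha+\beta)\ne0$ is an equivalence relation, by Lemma 10. Within a class, $\varepsilon(\alpha+\beta)\varepsilon(\beta+\beta')=\varepsilon(\alpha+\beta')$. Choosing a representative of each class gives
$$\varepsilon(\alpha+\beta)=D_{\alpha\alpha}\,\Theta_{\alpha\beta}\,D_{\beta\beta}.$$
Here $\Theta$ is the binary matrix of the relation and $D$ is a diagonal sign matrix.

Let $\mathrm{Av}$ denote averaging over all permutations of the $N$ copies. On each of the two blocks, define
$$P(X):=D\,\mathrm{Av}\big(\Theta\circ(DXD)\big)\,D,$$
where $\circ$ is the entrywise product.

The matrix $\Theta$ is psd and invariant under permutations of the copies. So $\mathrm{Av}$ and $X\mapsto\Theta\circ X$ are commuting positive orthogonal projections, and their ranges are closed under squaring. Hence $P$ is a positive orthogonal projection whose range is closed under squaring. It fixes $I_0$, $E_0$, $E_1$ and $C$.

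On matrices supported on $\Theta$, conjugation by $D$ multiplies entry $(\alpha,\beta)$ by $\varepsilon(\alpha+\beta)$. Since $g_1$ has only even exponents,
$$A\circ P=\varepsilon\circ\mathrm{Av}\circ\varepsilon\circ A.$$
The polynomial $\varepsilon f$ is $f$ with its signs removed, so it is invariant under permutations of the copies. Thus $\pi=\varepsilon\circ\mathrm{Av}\circ\varepsilon$ fixes $f$ and $1$, and $P$ is a reduction. It does not fix $x_{1,1}^2$, so $A\circ P\ne A$.

Finally, a pair of monomials of degree at most $d$ involves at most $2d$ copies. There are therefore at most $(2dk+1)^{2d}$ orbits of such pairs. This bounds the rank of $P$ on each block. ∎

## VII. Conclusion

For the reductions of Definition 1 in the monomial basis, group-free methods gain nothing over symmetry reduction, in moments or in the first block, once all multipliers have degree $2n^2+4n$. Up to a level linear in $n$ they can do more, and at a fixed level the gain can be from polynomial to polylogarithmic size.

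Two questions remain open. The first is the exact order of the threshold, which lies between $n$ and $n^2$ for constraints of bounded degree. The second is whether part 2) of Theorem 2 holds without the condition on critical points, with a compact group in place of a finite one. Laplacian algebras that do not come from groups exist [13], [14], and we do not know whether they can be realized by reductions at all levels.

## References

[1] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[2] D. Brosch and J. Schmucker. Symmetric term sparsity. arXiv:2612.15291, 2026.

[3] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

[4] E. G. Effros and E. Størmer. Positive projections and Jordan structure in operator algebras. *Mathematica Scandinavica*, 45:127–138, 1979.

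[5] K. Gatermann and P. A. Parrilo. Symmetry groups, semidefinite programs, and sums of squares. *Journal of Pure and Applied Algebra*, 192:95–128, 2004.

[6] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[7] Y. Gurevich and S. Shelah. On finite rigid structures. *Journal of Symbolic Logic*, 61:549–562, 1996.

[8] J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

[9] I. Klep, V. Magron, T. Metzlaff, and J. Wang. Exploiting term sparsity in symmetry-adapted basis for polynomial optimization. arXiv:2511.18019, 2025.

[10] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

[11] J. B. Lasserre, M. Laurent, and P. Rostalski. Semidefinite characterization and computation of zero-dimensional real radical ideals. *Foundations of Computational Mathematics*, 8:607–647, 2008.

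[12] J. Löfberg. Pre- and post-processing sum-of-squares programs in practice. *IEEE Transactions on Automatic Control*, 54:1007–1011, 2009.

[13] R. A. E. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geometric and Functional Analysis*, 30, 2020.

[14] R. A. E. Mendes and M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. arXiv:2012.07914, 2020. Theorem numbering follows the version titled *Applications of foliation theory to invariant theory*.

[15] Y. Nesterov. Squared functional systems and optimization problems. In *High Performance Optimization*, pages 405–440. Kluwer, 2000.

[16] F. Permenter and P. A. Parrilo. Finding sparse, equivalent SDPs using minimal coordinate projections. In *IEEE Conference on Decision and Control*, 2015.

[17] F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming*, 181:51–84, 2020.

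[18] C. Riener, T. Theobald, L. Jansson Andrén, and J. B. Lasserre. Exploiting symmetries in SDP-relaxations for polynomial optimization. *Mathematics of Operations Research*, 38:122–141, 2013.

[19] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *IEEE Symposium on Foundations of Computer Science*, 2008.

[20] J. Wang, V. Magron, and J. B. Lasserre. TSSOS: A moment-SOS hierarchy that exploits term sparsity. *SIAM Journal on Optimization*, 31:30–58, 2021.
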